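\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{Definition}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\M}{\mathcal M}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\VP}{\operatorname{VP}_r}
\newcommand{\VPbar}{\overline{\operatorname{VP}}_r}

\begin{document}

\title{A Short Proof of the Generative Rate-Distortion-Perception Coding Theorem on Compact Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative receiver samples its output from the conditional law of the source given the message. For memoryless sources on compact connected Riemannian manifolds, Wu \emph{et al.} found a single-letter formula for the least rate at which such a receiver, without common randomness, meets a geodesic distortion radius $r>0$ with average failure probability $0<\epsilon<1$. Their proof reduces to finite alphabets and invokes a posterior-reference coding theorem. We give a short, direct proof. The encoder is a greedy partition of the space of source blocks, and its analysis needs only the weak law of large numbers and Hoeffding's inequality. No quantization, cardinality bound, random codebook or earlier coding theorem is used. The encoder is deterministic and has fixed length. For sources with a density, we also show that the covering upper bound of Wu \emph{et al.} on the limit $\epsilon\downarrow0$ is always tight. Finally, the same greedy construction recovers their formula for uniform sources on compact homogeneous manifolds.
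\end{abstract}

\section{Introduction}
In generative communication, a message selects a distribution, and the receiver draws its output from that distribution. An ideal generator uses the posterior of the source given the message. The source and the output are then two independent samples from the same posterior, and the encoder must arrange for them to be close. Wu \emph{et al.}~\cite{Wu2026} studied this task on compact Riemannian manifolds. Their coding theorem \cite[Theorem~1]{Wu2026} identifies the operational generative rate-distortion-perception (GRDP) function with a single-letter expression. This paper asks \textbf{how little machinery is needed to build an encoder whose posteriors meet the distortion constraint at the optimal rate}.

The rate-distortion-perception tradeoff was formulated in \cite{Blau2019}, and coding theorems for it appear in \cite{Theis2021,Chen2022}. When the law of the whole output sequence is constrained, the roles of common and private randomness are treated in \cite{Saldi2015,Hamdi2024}. In particular, \cite{Hamdi2024} uses soft covering to remove encoder randomness under marginal realism constraints.

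The closest predecessor of \cite{Wu2026} is \cite{Salehkalaibar2024}, which conditions the perception constraint on the message. It covers finite alphabets, and Euclidean sources under squared error. Both papers rely on source coding with a posterior reference map \cite{Atif2023}, which supplies an encoder whose posteriors are close in total variation to prescribed product measures. This route is costly in two ways.

First, the posterior-reference result is itself a coding theorem, and it delivers more than the problem requires. The distortion constraint concerns a single bounded average, not the whole posterior.

Second, that result is stated for finite alphabets. To apply it, \cite{Wu2026} creates slack in the constraint, quantizes the manifold, and proves convergence of a modified loss on the quantized space. It then makes the auxiliary variable finite by the support lemma, applies the finite-alphabet theorem, and lifts the code back to the manifold.

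We avoid both costs by asking only that each posterior be \emph{dominated} by a product measure, up to a small exponential factor. Hoeffding's inequality absorbs this factor. Cells with such posteriors can be found inside every set of non-negligible probability, so they can be removed one at a time until little remains. Our results are the following.
\begin{itemize}
\item We prove the coding theorem of \cite{Wu2026} in full, for all $r>0$ and $0<\epsilon<1$ (Theorem~\ref{thm:coding}). The proof also shows that deterministic fixed-length encoders suffice. It occupies Appendix~\ref{app:coding} and is independent of the two results below.
\item For sources with a density, we show that the upper bound \cite[Theorem~3]{Wu2026} on the high-reliability limit is an equality (Theorem~\ref{thm:limit}). The lower bound \cite[Theorem~2]{Wu2026} is obtained on the way.
\item For uniform sources on compact homogeneous manifolds, we recover the formula \cite[Theorem~4]{Wu2026} from a greedy partition (Theorem~\ref{thm:homogeneous}).
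\end{itemize}

The ingredients have classical origins. Greedy code construction is due to Feinstein \cite{Feinstein1954}, and maximal codes for a backward channel are used for ordinary lossy compression in \cite[Ch.~7]{CK2011}. That concentration survives a change of measure of small exponential size is a principle going back to Marton \cite{Marton1986}. Austin \cite[Sec.~8]{Austin2018} partitions a product space by repeatedly removing sets with concentrated conditional laws. Schieler and Cuff \cite{Schieler2013} showed that the posteriors of good rate-distortion codes approach the backward channel in normalized relative entropy, though not necessarily in total variation. Our contribution is to apply these ideas to a pair of independent posterior samples.

Section~II fixes the model, Section~III states the general results, Section~IV treats homogeneous manifolds, and Section~V concludes. The appendices contain the proofs for Section~III.

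\section{Problem Statement}
\subsection{Geometric Source Model}
Let $(\M,g)$ be a compact connected Riemannian manifold with geodesic distance $d_g$ and volume measure $V_g$. The source symbols $X_1,X_2,\ldots$ are independent, with a common Borel law $P$ on $\M$. We write $P^n$ for the law of $X^n=(X_1,\ldots,X_n)$. The model of \cite{Wu2026} also requires a density, that is, $P\ll V_g$. We state this assumption where it is needed.

Fix $r>0$. By compactness, $\M$ has a finite partition into nonempty Borel sets
\begin{align}\label{eq:cells}
C_1,\ldots,C_N,\qquad \operatorname{diam}_g(C_j)<r.
\end{align}
Let $J(x)$ be the index of the set containing $x$.

\subsection{Generative Communications Model and Problem Definition}
A code of blocklength $n$ consists of an encoder $P_{E|X^n}$ and a decoder $P_{\hat X^n|E}$. The message $E$ belongs to a binary prefix code and has length $\ell(E)$. There is no common randomness, so $X^n-E-\hat X^n$ is a Markov chain. The next two definitions are those of \cite{Wu2026}.

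\begin{definition}\label{def:operational}
Let $0\le\epsilon<1$. A rate $R$ is achievable if some sequence of codes, one for each $n$, satisfies
\begin{align}
&\limsup_{n\to\infty}\frac1n\mathbb E[\ell(E)]\le R,\\
&\limsup_{n\to\infty}\epsilon_n\le\epsilon,\qquad\text{where }\ \epsilon_n:=\frac1n\sum_{t=1}^n\Pr\{d_g(X_t,\hat X_t)\ge r\},\\
&P_{\hat X^n|E}=P_{X^n|E}\qquad P_E\text{-a.s.}\label{eq:preserve}
\end{align}
The operational GRDP function $R_{\mathrm C}(r,\epsilon)$ is the infimum of the achievable rates.
\end{definition}

\begin{definition}\label{def:informational}
Let $0\le\epsilon<1$. The informational GRDP function $R(r,\epsilon)$ is the infimum of $I(X;U)$ over Markov chains $X-U-\hat X$ with $X\sim P$, $P_{\hat X|U}=P_{X|U}$ a.s., and $\Pr\{d_g(X,\hat X)\ge r\}\le\epsilon$.
\end{definition}

The alphabet of $U$ is arbitrary. Write $Q_u:=P_{X|U=u}$, and for a probability measure $Q$ on $\M$ put
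\begin{align}
c(Q):=(Q\otimes Q)\{(x,y):d_g(x,y)\ge r\}.
\end{align}
Given $U=u$, the variables $X$ and $\hat X$ are independent with law $Q_u$. Hence
\begin{align}\label{eq:informational}
R(r,\epsilon)=\inf\{I(X;U):\ X\sim P,\ \mathbb E[c(Q_U)]\le\epsilon\}.
\end{align}
We call $U$ \emph{feasible} if it meets the constraint in \eqref{eq:informational}. The choice $U=J(X)$ is always feasible, so $R(r,\epsilon)\le\log_2N$.

\section{Main Results}
We begin with the coding theorem and then turn to the limit of vanishing failure probability.

\begin{theorem}\label{thm:coding}
For every Borel probability measure $P$ on $\M$, every $r>0$ and every $0<\epsilon<1$,
\begin{align}
R_{\mathrm C}(r,\epsilon)=R(r,\epsilon).
\end{align}
Every rate above this value is achievable with deterministic encoders and fixed-length messages.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:coding}. In outline, fix a feasible $U$. Every set of blocks with non-negligible probability contains a cell of probability at least about $2^{-nI(X;U)}$ on which the source law is comparable to a product $Q_{u_1}\otimes\cdots\otimes Q_{u_n}$. By Hoeffding's inequality, two independent samples from this cell are far apart in at most about $\epsilon n$ coordinates on average. We remove such cells greedily. The encoder names the cell containing $X^n$, and the decoder samples the source law conditioned on it. The converse is the usual time-sharing argument.
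\end{proof}

\begin{remark}
The proof uses only that $(\M,d_g)$ is a compact metric space. Its achievability part also holds for $\epsilon=0$.
\end{remark}

Now let $R(r):=\lim_{\epsilon\downarrow0}R(r,\epsilon)$. The limit exists by monotonicity and is at most $R(r,0)$. As in \cite{Wu2026}, it is described through sets of small diameter.

\begin{definition}[Admissible Regions and Coverage Functions]
Let $\mathcal A_r$ be the family of nonempty Borel subsets of $\M$ of diameter at most $r$, and put $\beta_r:=\sup_{A\in\mathcal A_r}P(A)$. Let $\VP$ be the set of finite convex combinations of the indicators $\mathbf 1_A$ with $A\in\mathcal A_r$, and let $\VPbar$ be its closure in $L^1(P)$.
\end{definition}

\begin{proposition}[Lower Bound]\label{prop:lower}
Let $w:\M\to[1,\infty)$ be a Borel function with $\int_Aw\,dP\le1$ for all $A\in\mathcal A_r$. Then
\begin{align}
R(r)\ge\mathbb E[\log_2w(X)].
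\end{align}
In particular, the choice $w=1/\beta_r$ gives $R(r)\ge-\log_2\beta_r$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower}, which adds a weight to the compactness argument of \cite[Appendices~B and~C]{Wu2026}.
\end{proof}

A suitable weight closes the gap to the upper bound of \cite{Wu2026}.

\begin{theorem}[High-Reliability Limit]\label{thm:limit}
If $P\ll V_g$, then for every $r>0$,
\begin{align}\label{eq:limit}
R(r)=R(r,0)=\min_{\alpha\in\VPbar}\mathbb E[-\log_2\alpha(X)].
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:limit}. The point is that the reciprocal of the minimizer is a valid weight in Proposition~\ref{prop:lower}.
\end{proof}

The right side of \eqref{eq:limit} is a continuous form of K\"orner's graph entropy \cite{Korner1973}; see \cite{Harangi2023} for a version on general probability spaces. Passing from $\alpha$ to $1/\alpha$ follows the antiblocking duality of \cite{CKLMS1990}.

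The density assumption serves only to ensure that
\begin{align}\label{eq:null}
(P\otimes P)\{(x,y):d_g(x,y)=r\}=0.
\end{align}
To see this, fix $x$. The Lipschitz function $d_g(x,\cdot)$ has a gradient of norm one almost everywhere, whereas the gradient of a Lipschitz function vanishes almost everywhere on any level set. Thus each level set is $V_g$-null, and Fubini's theorem gives \eqref{eq:null}.

\section{Special Case}
On a homogeneous manifold, the cells of the greedy partition can be found by averaging over isometries. The Haar average below is the one used in \cite{Wu2026}, and the counting is the standard greedy covering argument \cite{Lovasz1975}.

\begin{theorem}\label{thm:homogeneous}
If the compact connected manifold $\M$ is homogeneous and $P$ is its normalized volume, then $R(r)=-\log_2\beta_r$ for every $r>0$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:lower} gives the lower bound. For the upper bound, take $A\in\mathcal A_r$ with $p:=P(A)>0$. Let $\sigma_1,\ldots,\sigma_n$ be independent Haar-distributed elements of the isometry group, which is compact and transitive. The probability $\Pr\{x\in\sigma_tA\}$ does not depend on $x$, and its $P$-average is $p$, so it equals $p$. Hence, for every Borel set $B\subseteq\M^n$,
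\begin{align}
\mathbb E\big[P^n\big(B\cap(\sigma_1A\times\cdots\times\sigma_nA)\big)\big]=p^nP^n(B).
\end{align}
Some such intersection therefore carries at least a fraction $p^n$ of the mass of $B$.

Starting from $B=\M^n$, remove such an intersection $\lceil np^{-n}\rceil$ times. The remainder has probability at most $e^{-n}$. Encode $X^n$ by its cell, counting the remainder as one cell, and decode by sampling $P^n$ conditioned on that cell. Each removed cell lies in a product of sets of diameter at most $r$, so by \eqref{eq:null} it contributes nothing to $\epsilon_n$. Thus $\epsilon_n\le e^{-n}$, and the rate $-\log_2p$ is achievable for every $\epsilon$. Theorem~\ref{thm:coding} gives $R(r)\le-\log_2p$. Now let $p$ approach $\beta_r$.
\end{proof}

\section{Conclusion}
The GRDP coding theorem does not require posteriors that approximate product measures in total variation. Domination up to a small exponential factor is enough, and a greedy partition provides it directly on the manifold, with a deterministic fixed-length encoder. For sources with a density, the high-reliability limit equals the covering bound of \cite{Wu2026}. For uniform sources on compact homogeneous manifolds, a greedy partition also yields its value $-\log_2\beta_r$.

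\appendices
\section{Proof of Theorem~\ref{thm:coding}}\label{app:coding}
We use Hoeffding's inequality \cite{Hoeffding1963}: if $Z_1,\ldots,Z_n$ are independent with values in $[0,1]$ and $\delta>0$, then
\begin{align}\label{eq:hoeffding}
\Pr\Big\{\frac1n\sum_{t=1}^n(Z_t-\mathbb E[Z_t])\ge\delta\Big\}\le e^{-2n\delta^2}.
\end{align}

For a Borel set $A\subseteq\M^n$ with $P^n(A)>0$, write $P_A:=P^n(\cdot\mid A)$ and define
\begin{align}
\Delta_n(x^n,y^n):=\frac1n\sum_{t=1}^n\mathbf 1\{d_g(x_t,y_t)\ge r\},\qquad
F(A):=\int\Delta_n\,d(P_A\otimes P_A).
\end{align}

Fix a feasible $U$ with $I:=I(X;U)<\infty$. We show that the rate $I$ is achievable. Since $I$ is finite, $P_{XU}$ has a density $L$ with respect to $P\otimes P_U$, and $\log_2L(X,U)$ is integrable with mean $I$. After a change on a null set of values of $u$, we have $Q_u(dx)=L(x,u)P(dx)$ for every $u$.

\medskip\noindent
\textbf{Step A: Find one cell.}

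\begin{lemma}\label{lem:cell}
Let $0<\delta<1/2$. For all sufficiently large $n$, every Borel set $B\subseteq\M^n$ with $P^n(B)\ge2\delta$ contains a Borel set $A$ with
\begin{align}
P^n(A)\ge\delta\,2^{-n(I+\delta)}\qquad\text{and}\qquad F(A)\le\epsilon+3\delta.
\end{align}
\end{lemma}

\begin{proof}
Put $\gamma:=\delta^2/2$. Let $\mathcal T$ be the set of pairs $(x^n,u^n)$ such that
\begin{align}\label{eq:typical}
2^{n(I-\gamma)}\le\prod_{t=1}^nL(x_t,u_t)\le2^{n(I+\gamma)}
\qquad\text{and}\qquad
\frac1n\sum_{t=1}^nc(Q_{u_t})\le\epsilon+\delta.
\end{align}
Let $(X_t,U_t)$ be independent copies of $(X,U)$. By the weak law of large numbers, $\Pr\{(X^n,U^n)\in\mathcal T\}>1-\delta$ for large $n$. For such $n$ and any $B$ as in the statement,
\begin{align}
\Pr\{X^n\in B,\ (X^n,U^n)\in\mathcal T\}>\delta.
\end{align}
Conditioning on $U^n$, we find a sequence $u^n$ such that $Q(A)>\delta$, where
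\begin{align}
Q:=Q_{u_1}\otimes\cdots\otimes Q_{u_n},\qquad A:=\{x^n\in B:(x^n,u^n)\in\mathcal T\}.
\end{align}

The product in \eqref{eq:typical} is the density $dQ/dP^n$. Its upper bound on $A$ gives
\begin{align}\label{eq:mass}
P^n(A)\ge2^{-n(I+\gamma)}Q(A)\ge\delta\,2^{-n(I+\gamma)},
\end{align}
which proves the first claim because $\gamma\le\delta$. Its lower bound on $A$, together with \eqref{eq:mass}, gives for every Borel set $S\subseteq\M^n$
\begin{align}\label{eq:domination}
P_A(S)\le\frac{2^{-n(I-\gamma)}Q(S)}{P^n(A)}\le\delta^{-1}2^{n\delta^2}Q(S).
\end{align}

Under $Q\otimes Q$, the function $\Delta_n$ is an average of $n$ independent indicators. Its mean is $\frac1n\sum_tc(Q_{u_t})$, which is at most $\epsilon+\delta$ by \eqref{eq:typical}, since $A$ is nonempty. Apply \eqref{eq:domination} to both factors of $P_A\otimes P_A$, and then apply \eqref{eq:hoeffding}:
\begin{align}
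(P_A\otimes P_A)\{\Delta_n>\epsilon+2\delta\}\le\delta^{-2}\,2^{2n\delta^2}e^{-2n\delta^2}=\delta^{-2}(2/e)^{2n\delta^2}.
\end{align}
This bound does not depend on $B$ and is at most $\delta$ for large $n$. Since $\Delta_n\le1$, we obtain $F(A)\le\epsilon+3\delta$.
\end{proof}

\noindent
\textbf{Step B: Remove cells greedily.}

Start with $B=\M^n$. As long as $P^n(B)\ge2\delta$, remove from $B$ a set given by Lemma~\ref{lem:cell}. The removed sets $A_1,\ldots,A_K$ are disjoint, so the process stops with $K\le\delta^{-1}2^{n(I+\delta)}$. The remainder $A_0$ satisfies $P^n(A_0)<2\delta$.

The encoder sends the index $k\in\{0,\ldots,K\}$ of the set containing $X^n$. For large $n$, this takes $\lceil\log_2(K+1)\rceil\le n(I+2\delta)$ bits. The decoder draws $\hat X^n$ from $P_{A_k}$, and acts arbitrarily if $P^n(A_k)=0$. Since $P_{A_k}$ is the posterior of $X^n$ given the message, \eqref{eq:preserve} holds exactly. Moreover,
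\begin{align}
\epsilon_n\le P^n(A_0)+\sum_{k=1}^KP^n(A_k)F(A_k)\le\epsilon+5\delta.
\end{align}

Choose $n_3<n_4<\cdots$ so that this construction works with $\delta=1/j$ for all $n\ge n_j$. Use $\delta=1/j$ when $n_j\le n<n_{j+1}$, and use the one-cell partition when $n<n_3$. These codes achieve the rate $I$. Taking the infimum over $U$ gives $R_{\mathrm C}(r,\epsilon)\le R(r,\epsilon)$, with deterministic fixed-length encoders.

\medskip\noindent
\textbf{Converse:}
Take codes that achieve a rate $R$, and fix $0<\lambda<1$. Since $\epsilon>0$, we have $(1-\lambda)\epsilon_n\le\epsilon$ for large $n$. Let $T$ be uniform on $\{1,\ldots,n\}$ and let $W$ be Bernoulli with $\Pr\{W=1\}=\lambda$, where $T$, $W$ and $(X^n,E)$ are independent. Define
\begin{align}
X:=X_T,\qquad
U:=\begin{cases}(0,T,E),&W=0,\\ (1,J(X)),&W=1.\end{cases}
\end{align}
Then $X\sim P$. The posterior at $u=(0,t,e)$ is $P_{X_t|E=e}$. By \eqref{eq:preserve} and the Markov property, $X_t$ and $\hat X_t$ are independent samples from it given $E=e$. The posterior at $u=(1,j)$ is carried by $C_j$, so $c(Q_u)=0$ by \eqref{eq:cells}. Hence $\mathbb E[c(Q_U)]=(1-\lambda)\epsilon_n\le\epsilon$, and $U$ is feasible. As $X$ is independent of $(W,T)$,
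\begin{align}
R(r,\epsilon)\le I(X;U)=\frac{1-\lambda}{n}\sum_{t=1}^nI(X_t;E)+\lambda H(J(X)).
\end{align}
The $X_t$ are independent and the code is prefix-free, so $\sum_tI(X_t;E)\le I(X^n;E)\le H(E)\le\mathbb E[\ell(E)]$. Therefore
\begin{align}
R(r,\epsilon)\le\frac1n\mathbb E[\ell(E)]+\lambda\log_2N.
\end{align}
Letting $n\to\infty$ and then $\lambda\downarrow0$ gives $R(r,\epsilon)\le R$. Thus $R(r,\epsilon)\le R_{\mathrm C}(r,\epsilon)$.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Put $Z:=\mathbb E[w(X)]$. The partition \eqref{eq:cells} gives $1\le Z\le N$, so $\log_2w(X)$ is integrable. If $Z=1$, then $w=1$ almost surely and the claim is trivial. Otherwise fix $0<a<\log_2Z$, and let $\nu$ be the probability measure with density $w/Z$ with respect to $P$. Then $\nu(A)\le1/Z$ for all $A\in\mathcal A_r$.

The probability measures on $\M$ form a weakly compact set, on which relative entropy is lower semicontinuous. Hence $\mathcal K:=\{Q:\KL(Q\|\nu)\le a\}$ is compact, and it contains $\nu$. By the Portmanteau theorem, the function
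\begin{align}
c^\circ(Q):=(Q\otimes Q)\{(x,y):d_g(x,y)>r\}\le c(Q)
\end{align}
is also lower semicontinuous.

Suppose $c^\circ(Q)=0$. Then $\operatorname{supp}Q\in\mathcal A_r$, because small neighborhoods of two support points at distance greater than $r$ would make $c^\circ(Q)$ positive. Data processing then gives
\begin{align}
\KL(Q\|\nu)\ge-\log_2\nu(\operatorname{supp}Q)\ge\log_2Z>a.
\end{align}
So $c^\circ$ does not vanish on $\mathcal K$, and it has a minimum $\tau>0$ there. It follows that, for every $Q$,
\begin{align}
\KL(Q\|\nu)\ge a\big(1-c(Q)/\tau\big),
\end{align}
since the right side is nonpositive on $\mathcal K$ and at most $a$ elsewhere. Averaging over the posteriors of a feasible $U$ with $I(X;U)<\infty$ yields
\begin{align}
I(X;U)-\mathbb E[\log_2w(X)]+\log_2Z=\mathbb E[\KL(Q_U\|\nu)]\ge a(1-\epsilon/\tau).
\end{align}
Take the infimum over $U$, let $\epsilon\downarrow0$, and then let $a\uparrow\log_2Z$.\qed

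\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
Write $\Phi(\alpha):=\mathbb E[-\log_2\alpha(X)]$ and $\phi:=\inf_{\alpha\in\VP}\Phi(\alpha)$. By \eqref{eq:cells}, the constant $1/N$ lies in $\VP$, so $\phi\le\log_2N$. The test channel in Step~A and the regularization in Step~B follow \cite[Appendix~D]{Wu2026}.

\medskip\noindent
\textbf{Step A: The upper bound.}

Let $\alpha=\sum_kq_k\mathbf 1_{A_k}\in\VP$ satisfy $\Phi(\alpha)<\infty$, so that $\alpha>0$ almost surely. Set $P_{U|X}(k|x):=q_k\mathbf 1_{A_k}(x)/\alpha(x)$. Whenever $P_U(k)>0$, the posterior $Q_k$ is carried by $A_k$ and satisfies $Q_k\ll P$. Thus $c(Q_k)=0$ by \eqref{eq:null}. Also,
\begin{align}
I(X;U)=\mathbb E\Big[\log_2\frac{P_{U|X}(U|X)}{q_U}\Big]-\KL(P_U\|q)\le\Phi(\alpha).
\end{align}
Hence $R(r)\le R(r,0)\le\phi$.

\medskip\noindent
\textbf{Step B: The minimum over the closure equals $\phi$.}

Suppose $\alpha_j\in\VP$ converges to $\alpha$ in $L^1(P)$, and let $0<\lambda<1$. The functions $(1-\lambda)\alpha_j+\lambda/N$ lie in $\VP$ and take values in $[\lambda/N,1]$, where the logarithm is Lipschitz. Passing to the limit gives
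\begin{align}
\phi\le\Phi\big((1-\lambda)\alpha+\lambda/N\big)\le\Phi(\alpha)-\log_2(1-\lambda).
\end{align}
Letting $\lambda\downarrow0$ shows that $\Phi\ge\phi$ on $\VPbar$.

Now take $\alpha_j\in\VP$ with $\Phi(\alpha_j)\to\phi$. The second derivative of $-\log_2t$ is at least $1$ on $(0,1]$, and $\Phi((\alpha_i+\alpha_j)/2)\ge\phi$. Hence
\begin{align}
\tfrac18\,\mathbb E\big[(\alpha_i(X)-\alpha_j(X))^2\big]\le\tfrac12\big(\Phi(\alpha_i)+\Phi(\alpha_j)\big)-\phi\longrightarrow0\qquad(i,j\to\infty).
\end{align}
So $\alpha_j$ converges in $L^2(P)$ to some $\alpha^\star\in\VPbar$. Fatou's lemma along an almost surely convergent subsequence gives $\Phi(\alpha^\star)\le\phi$. Thus $\alpha^\star$ is a minimizer.

\medskip\noindent
\textbf{Step C: The matching lower bound.}

Since $\Phi(\alpha^\star)<\infty$, we may assume $0<\alpha^\star\le1$ everywhere. Put $w:=1/\alpha^\star$. For $A\in\mathcal A_r$ and $s>0$, the function $(\alpha^\star+s\mathbf 1_A)/(1+s)$ lies in the convex set $\VPbar$. Its cost is at least $\Phi(\alpha^\star)$, which means that
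\begin{align}
\mathbb E\big[\ln\big(1+s\,w(X)\mathbf 1_A(X)\big)\big]\le\ln(1+s)\le s.
\end{align}
Divide by $s$ and let $s\downarrow0$. Fatou's lemma gives $\int_Aw\,dP\le1$. Proposition~\ref{prop:lower} now yields $R(r)\ge\mathbb E[\log_2w(X)]=\phi$. Together with Steps~A and~B, this proves \eqref{eq:limit}.\qed

\begin{thebibliography}{99}
\bibitem{Wu2026} T.~Wu, Z.~Chen, M.~Tao, D.~He, F.~Yang, and W.~Zhang, ``Generative rate-distortion-perception theory on Riemannian manifolds,'' arXiv:2610.39024, 2026.

\bibitem{Blau2019} Y.~Blau and T.~Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2019, pp.~675--685.

\bibitem{Theis2021} L.~Theis and A.~B. Wagner, ``A coding theorem for the rate-distortion-perception function,'' in \emph{ICLR Neural Compression Workshop}, 2021.

\bibitem{Chen2022} J.~Chen, L.~Yu, J.~Wang, W.~Shi, Y.~Ge, and W.~Tong, ``On the rate-distortion-perception function,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, no.~4, pp.~664--673, 2022.

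\bibitem{Saldi2015} N.~Saldi, T.~Linder, and S.~Y\"uksel, ``Output constrained lossy source coding with limited common randomness,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, pp.~4984--4998, 2015.

\bibitem{Hamdi2024} Y.~Hamdi, A.~B. Wagner, and D.~G\"und\"uz, ``The rate-distortion-perception trade-off: The role of private randomness,'' arXiv:2404.01111, 2024.

\bibitem{Salehkalaibar2024} S.~Salehkalaibar, J.~Chen, A.~Khisti, and W.~Yu, ``Rate-distortion-perception tradeoff based on the conditional-distribution perception measure,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~12, pp.~8432--8454, 2024.

\bibitem{Atif2023} T.~A. Atif, M.~A. Sohail, and S.~S. Pradhan, ``Lossy quantum source coding with a global error criterion based on a posterior reference map,'' arXiv:2302.00625, 2023.

\bibitem{Feinstein1954} A.~Feinstein, ``A new basic theorem of information theory,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol.~4, no.~4, pp.~2--22, 1954.

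\bibitem{CK2011} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.

\bibitem{Marton1986} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, pp.~445--446, 1986.

\bibitem{Austin2018} T.~Austin, ``Measure concentration and the weak Pinsker property,'' \emph{Publ. Math. IH\'ES}, vol.~128, pp.~1--119, 2018, arXiv:1705.00302.

\bibitem{Schieler2013} C.~Schieler and P.~Cuff, ``A connection between good rate-distortion codes and backward DMCs,'' arXiv:1307.7770, 2013.

\bibitem{Korner1973} J.~K\"orner, ``Coding of an information source having ambiguous alphabet and the entropy of graphs,'' in \emph{Trans. 6th Prague Conf. Inf. Theory}, 1973, pp.~411--425.

\bibitem{Harangi2023} V.~Harangi, X.~Niu, and B.~Bai, ``Generalizing K\"orner's graph entropy to graphons,'' \emph{European J. Combin.}, vol.~114, 2023.

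\bibitem{CKLMS1990} I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton, and G.~Simonyi, ``Entropy splitting for antiblocking corners and perfect graphs,'' \emph{Combinatorica}, vol.~10, no.~1, pp.~27--40, 1990.

\bibitem{Lovasz1975} L.~Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' \emph{Discrete Math.}, vol.~13, no.~4, pp.~383--390, 1975.

\bibitem{Hoeffding1963} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.
\end{thebibliography}

\end{document}
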